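# WHICH SPARSIFIERS SHOULD ALWAYS GO FIRST? A MATROID CLASSIFICATION OF COMPRESSION ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For unstructured magnitude pruning, sparsifying before quantizing ($\mathbf S\to\mathbf Q$) never gives a larger tensor-level error than the reverse order. We ask which other sparsifiers have this property. We consider any positive definite Hessian, any sparsity pattern that lets two arbitrary weights be kept together, and any mask-selection rule that does not see the quantization grid. We prove that $\mathbf S\to\mathbf Q$ is always at least as good as $\mathbf Q\to\mathbf S$ if and only if three conditions hold: the pattern is a matroid, the rule is magnitude pruning, and the Hessian acts as a scalar on each group of competing weights. Restricting to arbitrarily fine grids does not enlarge this class. We also measure the failure. For a pattern that is not a matroid, such as row or transposable N:M sparsity, every sparsifier loses a factor of more than 1.3 on some tensor by going first. For Hessians of condition number $\kappa$, the best achievable worst-case factor is $\Theta(\kappa)$.

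## 1 INTRODUCTION

Models intended for small devices are often both quantized and sparsified. Quantization rounds each weight to a grid. Sparsification sets weights to zero so that the survivors fit a pattern that the hardware can exploit. The two steps are usually designed separately, so their order must be chosen.

Existing theory favors sparsifying first. The explanation is that rounding makes distinct weights collide, after which the sparsifier cannot tell them apart (Harma et al., 2025; Anonymous). This explanation appears to apply to any reasonable sparsifier. However, the known guarantees cover only a few, and Anonymous reports difficulty extending them to general Hessians.

We therefore ask the inverse question: *which sparsifiers are always better applied first?* The pattern, the Hessian and the selection rule are all allowed to vary. As in the work above, no retraining is done. Our contributions are as follows.

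- At the tensor level, we show that the preference for $\mathbf S\to\mathbf Q$ holds exactly for matroid patterns. For other patterns it fails by a constant factor, whatever the sparsifier.
- At the model level, we classify all triples of pattern, Hessian and sparsifier for which the preference always holds. For unstructured sparsity, the known case of a scalar Hessian with magnitude pruning is the only one.
- We determine, up to an absolute constant, the worst-case cost of going first for the best sparsifier. It is linear in the condition number.

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 give the tensor-level and model-level results. Complete proofs are in the appendices.

## 2 RELATED WORKS

Harma et al. (2025) study unstructured and N:M magnitude pruning. They show that the error of $\mathbf S\to\mathbf Q$ is at most the sum of the two individual errors, while that of $\mathbf Q\to\mathbf S$ can exceed it.

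The closest work is Anonymous. It proves that $\mathbf S\to\mathbf Q$ is never worse in any $L_p$ norm for unstructured magnitude pruning, and deduces the second-order statement for scalar Hessians. For diagonal Hessians it treats Optimal Brain Damage (OBD; LeCun et al., 1989), provided the step size is below a threshold that depends on the weights. Kim et al. (2026) give evidence, and a conditional theory, that the weaker perturbation should come first. None of these works characterizes the sparsifiers for which one order always wins.

Our positive direction is a short consequence of the greedy theorem for matroids (Gale, 1968; Edmonds, 1971). Kyrillidis & Cevher (2012) used matroids as sparsity models. Selecting the largest entries and then projecting is known to be optimal for several symmetric constraint sets (Kyrillidis et al., 2013; Beck & Hallak, 2016).

Our main contribution is the converse, in which the sparsifier is not assumed to be greedy or to optimize anything. Its proof borrows the touching-ball device used for maximum principles (Bony, 1969).

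## 3 PROBLEM FORMULATION

For $A\subseteq[d]$, let $\mathbf w_A$ be $\mathbf w$ with the entries outside $A$ set to zero, and let $\mathbf 1_A$ be the indicator vector of $A$. We write $A+i$ and $A-i$ for adding and removing an index.

### 3.1 Quantization

A *grid* is a closed discrete set $G\subset\mathbb R$ with $0\in G=-G$ and $G\ne\{0\}$. Its quantizer rounds each entry to the nearest point of $G$, with midpoints rounded toward zero. We write $\mathbf Q_\delta$ for the quantizer of $\delta\mathbb Z$. A *max-scaled* quantizer starts from a finite grid $G$ with largest point 1 and rounds its input $\mathbf w$ to $\|\mathbf w\|_\infty G$.

### 3.2 Sparsity

A *pattern* is a family $\mathcal I$ of subsets of $[d]$, the allowed sets of kept weights, that is closed under taking subsets. **Throughout, we assume that every set of at most two indices is allowed.**

A *circuit* is a minimal set that is not allowed, so circuits have at least three elements. The pattern is a *matroid* if, whenever $A,B\in\mathcal I$ and $|A|<|B|$, some $j\in B\setminus A$ has $A+j\in\mathcal I$.

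A *sparsifier* assigns to each $\mathbf w\in\mathbb R^d$ a set $\mathbf S(\mathbf w)$ of possible outputs, one for each way of breaking ties. We require the following.

- **(S1)** $\mathbf S(\mathbf w)$ is a nonempty subset of $\{\mathbf w_A:A\in\mathcal I\}$.
- **(S2)** If $\operatorname{supp}\mathbf w\in\mathcal I$, then $\mathbf S(\mathbf w)=\{\mathbf w\}$.
- **(S3)** If $\mathbf w^n\to\mathbf w$, $\mathbf v^n\in\mathbf S(\mathbf w^n)$ and $\mathbf v^n\to\mathbf v$, then $\mathbf v\in\mathbf S(\mathbf w)$.

Condition (S3) says that on a decision boundary, either decision may be taken. A mask $A\subseteq\operatorname{supp}\mathbf w$ is *selected* at $\mathbf w$ if $\mathbf w_A\in\mathbf S(\mathbf w)$.

A sparsifier may depend on the Hessian in any way, but it does not depend on the grid. *Magnitude pruning* $\mathbf S_p$ returns all minimizers of $\|\mathbf w-\mathbf w_A\|_p$ over $A\in\mathcal I$. OBD, Wanda (Sun et al., 2024) and exhaustive search for the mask of least loss are also sparsifiers.

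### 3.3 Objective

We measure an error vector $\mathbf z$ by $\mathcal E(\mathbf z)=\|\mathbf z\|_p^p$ at the tensor level. At the model level we use $\mathcal E(\mathbf z)=\mathbf z^{\mathsf T}\mathbf H\mathbf z$, where $\mathbf H=(h_{ij})$ is a fixed positive definite matrix. Up to a constant factor this is the usual second-order change in loss, and it is exact for layer-wise reconstruction.

A sparsifier is **$c$-safe** at $(\mathbf w,\mathbf Q)$ if

$$\mathcal E(\mathbf w-\mathbf Q(\mathbf v))\le c\,\mathcal E(\mathbf w-\mathbf v')\quad\text{for all }\mathbf v\in\mathbf S(\mathbf w),\ \mathbf v'\in\mathbf S(\mathbf Q(\mathbf w)).$$

*Safe* means 1-safe, so that $\mathbf S\to\mathbf Q$ is no worse than $\mathbf Q\to\mathbf S$. We say "$c$-safe for $\mathbf Q$" when the inequality holds at every $\mathbf w$.

We also use a much weaker property. A sparsifier is **finely $c$-safe** if it is $c$-safe at $(\mathbf w,\mathbf Q_\delta)$ whenever $\delta\le\varepsilon(\mathbf w)$. Here $\varepsilon$ is some positive function that is continuous on each set $\{\operatorname{supp}\mathbf w=J\}$. For example, $\varepsilon(\mathbf w)$ could be $10^{-100}$ times the smallest nonzero $|w_i|$.

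## 4 TENSOR-LEVEL ANALYSIS

**Theorem 1.** *Let $1\le p<\infty$ and $\mathcal E=\|\cdot\|_p^p$.*

*(a) If $\mathcal I$ is a matroid, then $\mathbf S_p$ is safe for every grid and every max-scaled quantizer. For an arbitrary pattern, $\mathbf S_p$ is 2-safe for every grid.*

*(b) If $\mathcal I$ is not a matroid and $c<8/5$, then there is no grid and no max-scaled quantizer for which $\mathbf S_p$ is $c$-safe.*

*(c) If $\mathcal I$ is not a matroid, then every sparsifier fails to be 1.3-safe at pairs $(\mathbf w,\mathbf Q_\delta)$ with $\delta$ arbitrarily small.*

The full proof is in Appendix B.

### 4.1 Proof Sketch

Keeping a weight that will be rounded to $q_i$ reduces the error by $|w_i|^p-|w_i-q_i|^p$. This gain is a nondecreasing function of $|w_i|$. In a matroid, a heaviest allowed set stays heaviest under such a change of weights, so rounding cannot invalidate the mask.

Every other pattern contains a situation in which one weight competes with a pair of weights. The pair can be heavier in total even though both of its members round to zero.

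### 4.2 Implications

Unstructured and N:M sparsity are matroids. The following two patterns are not. For each, we exhibit allowed sets $T+i$ and $T+j+k$ such that neither $T+i+j$ nor $T+i+k$ is allowed.

- **Row or block sparsity.** Keep $m\ge2$ out of more than $m$ groups, each of size at least two. Let $T$ meet $m-1$ groups, put $i$ in another group, and put $j,k$ together in a further group.
- **Transposable N:M sparsity** (Hubara et al., 2021). Keep at most $N$ entries in each row and column of an $M\times M$ block, where $2\le N<M$. Take $i=(1,1)$, $j=(1,2)$, $k=(2,1)$ and $T=\{(1,t),(t,1):3\le t\le N+1\}$.

Theorem 1 also shows that there is no intermediate behavior. On any fixed grid, the worst-case factor for magnitude pruning is either exactly 1 or lies in $[8/5,2]$.

## 5 MODEL-LEVEL ANALYSIS

### 5.1 Classification of Safe Sparsifiers

Call $\mathbf H$ *compatible* with $\mathcal I$ if both of the following hold:

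- $h_{ii}=h_{jj}$ whenever $i$ and $j$ lie in a common circuit;
- $h_{il}=0$ whenever $i$ lies in a circuit and $l\ne i$.

**Theorem 2.** *Let $\mathcal E(\mathbf z)=\mathbf z^{\mathsf T}\mathbf H\mathbf z$. For any pattern $\mathcal I$ and sparsifier $\mathbf S$, the following are equivalent.*

1. *$\mathbf S$ is finely safe.*
2. *$\mathbf S$ is safe for every grid and every max-scaled quantizer.*
3. *$\mathcal I$ is a matroid, $\mathbf H$ is compatible with $\mathcal I$, and $\mathbf S$ is magnitude pruning $\mathbf S_2$.*

Reading off the circuits of the standard patterns gives the following.

| Pattern | A finely safe sparsifier exists |
|---|---|
| Keep any $m$ weights, $2\le m<d$ | iff $\mathbf H$ is a multiple of the identity |
| N:M, $2\le N<M$ | iff $\mathbf H$ is diagonal and constant on each group |
| Row, block or transposable N:M, as in Section 4.2 | for no $\mathbf H$ |

Thus the scalar-Hessian hypothesis of Anonymous is necessary, even if one may choose the sparsifier freely. For the quadratic objective with a non-scalar Hessian, the threshold in that paper's OBD theorem cannot be chosen continuously in the weights.

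As a concrete instance, keep two entries of $\mathbf w=(7,\,2.8,\,1.41)$ using OBD with $\mathbf H=\operatorname{diag}(1,1,4)$ and max-scaled INT4. Then $\mathbf S\to\mathbf Q$ gives $(7,0,1)$, with error 8.5124. The reverse order gives $(7,3,0)$, with error 7.9924. No ties or collisions occur.

### 5.2 Proof Sketch

The difficulty is that the decision regions of $\mathbf S$ are arbitrary closed sets. If the entries of $\mathbf w$ have distinct nonzero magnitudes, then its rounding errors on fine grids point into every open half-space. So if a region using a worse mask touches a region using a better one, rounding first can carry $\mathbf w$ across the boundary and win.

A safe sparsifier must therefore keep using a mask for as long as that mask is strictly best, which locates its decision boundaries. Rounding near those boundaries then forces $\mathbf H$ to be compatible, and rules out any trade of one weight for two. The full proof is in Appendix C.

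### 5.3 The Cost of Going First

One might hope that a Hessian-aware sparsifier is at least approximately safe. In the worst case, knowing the Hessian saves only a constant factor.

**Theorem 3.** *Let $\mathcal I$ have at least one circuit, and let $\kappa\ge1$.*

*(a) If $\mathbf H$ has condition number at most $\kappa$, then $\mathbf S_2$ is $2\kappa$-safe for every grid. It is $\kappa$-safe if $\mathcal I$ is a matroid.*

*(b) There is an $\mathbf H$ of condition number $\kappa$ for which every sparsifier fails to be $(\kappa/17)$-safe at pairs $(\mathbf w,\mathbf Q_\delta)$ with $\delta$ arbitrarily small.*

The Hessian in (b) is the identity plus a rank-one matrix. The proof is in Appendix D.

### 5.4 Takeaways

If the sparsifier is told the grid, it can minimize $\mathcal E(\mathbf w-\mathbf Q(\mathbf w)_A)$ over $A\in\mathcal I$, and it is then trivially safe. Outside the cases of Theorem 2, no rule is safe without information about the grid. In this sense the co-design recommended by Anonymous is necessary.

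### 5.5 Limitations

Our results are worst-case statements about masks and do not cover weight updates after pruning. Violations on fine grids can be small. The large factors in Theorems 1 and 3 occur when the competing weights are comparable to $\delta$.

The assumption that all pairs are allowed excludes 1:M sparsity, and it cannot simply be dropped. For $d=2$ with one weight kept, equation (2) below shows that magnitude pruning is safe on every grid whenever $h_{11}=h_{22}$, even if $h_{12}\ne0$.

Finally, safety refers to every way of breaking ties. Otherwise a rule could appear safe merely by resolving the collisions in $\mathbf Q\to\mathbf S$ as badly as possible.

## 6 CONCLUSION

We determined the sparsifiers that are never worse when applied before quantization. They are the magnitude pruners of matroids, paired with Hessians that treat competing weights identically and independently. In all other cases covered by our framework, the preferred order reverses for some weights on arbitrarily fine grids.

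## REFERENCES

Anonymous. Towards a unified theory of quantization and sparsity. Manuscript under double-blind review.

A. Beck and N. Hallak. On the minimization over sparse symmetric sets: projections, optimality conditions, and algorithms. *Mathematics of Operations Research*, 41, 2016.

J.-M. Bony. Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Annales de l'Institut Fourier*, 19, 1969.

J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming*, 1, 1971.

D. Gale. Optimal assignments in an ordered set: an application of matroid theory. *Journal of Combinatorial Theory*, 4, 1968.

S. B. Harma et al. Effective interplay between sparsity and quantization: from theory to practice. *ICLR*, 2025. arXiv:2405.20935.

I. Hubara et al. Accelerated sparse neural training: a provable and efficient method to find N:M transposable masks. *NeurIPS*, 2021.

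M. Kim, J. Choi, H. Yang, J. Kim, J. Song, and U Kang. Prune-then-quantize or quantize-then-prune? Understanding the impact of compression order in joint model compression, 2026. arXiv:2603.18426.

A. Kyrillidis and V. Cevher. Combinatorial selection and least absolute shrinkage via the CLASH algorithm, 2012. arXiv:1203.2936.

A. Kyrillidis, S. Becker, V. Cevher, and C. Koch. Sparse projections onto the simplex. *ICML*, 2013.

Y. LeCun, J. Denker, and S. Solla. Optimal Brain Damage. *NeurIPS*, 1989.

J. Oxley. *Matroid Theory*, 2nd edition. Oxford University Press, 2011.

A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

M. Sun, Z. Liu, A. Bair, and J. Z. Kolter. A simple and effective pruning approach for large language models. *ICLR*, 2024.

## A PRELIMINARIES

Write $F_A(\mathbf w)=\mathcal E(\mathbf w-\mathbf w_A)$ for the error of pruning alone. For a fixed grid and $\mathbf q=\mathbf Q(\mathbf w)$, we have $\mathbf Q(\mathbf w_A)=\mathbf q_A$. Both orders therefore output a masked copy of $\mathbf q$. The mask is selected at $\mathbf w$ under $\mathbf S\to\mathbf Q$, and at $\mathbf q$ under $\mathbf Q\to\mathbf S$.

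### A.1 Matroids

We use three standard facts.

**(M1)** (Gale, 1968; Edmonds, 1971.) In a matroid with weights $a_i\ge0$, let $A$ be a heaviest allowed set. For every $t>0$, the set $\{i\in A:a_i\ge t\}$ is an allowed subset of $\{i:a_i\ge t\}$ of the largest possible size. Summing over thresholds, $A$ also maximizes $\sum_{i\in A}g(a_i)$ for every nondecreasing $g$ with $g(0)=0$.

**(M2)** (Oxley, 2011, Chapter 4.) In a matroid, being equal or lying in a common circuit is an equivalence relation. Its classes are the *components*. A set is allowed if and only if its intersection with each component is allowed.

**(M3)** (Schrijver, 2003, Chapter 39.) If $\mathcal I$ is not a matroid, there are a set $T$ and distinct $i,j,k\notin T$ with

$$T+i,\ T+j+k\in\mathcal I,\qquad T+i+j,\ T+i+k\notin\mathcal I.$$

To see this, take $A,B$ violating the matroid axiom with $|A\setminus B|$ least. Pick $i\in A\setminus B$ and set $T=A-i$. By minimality, $T$ can be augmented twice from $B$, which gives $j$ and $k$. Since all pairs are allowed, $T\ne\emptyset$.

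### A.2 Rounding Errors

We use Dirichlet's approximation theorem in the following form: for finitely many reals $x_j$, there are integers $m_n\to\infty$ with $\operatorname{dist}(m_nx_j,\mathbb Z)\to0$ for every $j$.

**Lemma 4.** *Let the entries of $\mathbf w\in\mathbb R^J$ have distinct nonzero magnitudes, and let $\boldsymbol\nu\in\mathbb R^J$ be nonzero. There are $\gamma>0$ and $\delta_n\downarrow0$ with $\boldsymbol\nu\cdot(\mathbf Q_{\delta_n}(\mathbf w)-\mathbf w)\ge\gamma\delta_n$.*

*Proof.* Let $\Psi(t)=\sum_j\nu_j(\operatorname{round}(tw_j)-tw_j)$. The inner product at step $\delta$ equals $\delta\Psi(1/\delta)$.

Among the indices with $\nu_i\ne0$, take the one with the largest $|w_i|$. At $t=1/(2|w_i|)$ its term jumps, while every other term is continuous. Hence $\Psi$ is nonzero on some open interval. Choose $t_0$ in that interval with no $t_0w_j$ in $\frac12+\mathbb Z$.

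Since $\Psi$ is odd, we may replace $t_0$ by $-t_0$ if necessary and assume $\Psi(t_0)>0$. Dirichlet's theorem gives $\Psi(t_0+m_n)\to\Psi(t_0)$. Take $\delta_n=1/(t_0+m_n)$ along a subsequence. □

**Lemma 5.** *Let $x>y>0$. There are arbitrarily small $\delta$ for which $\mathbf Q_\delta(x)=x(1-\alpha)$ and $\mathbf Q_\delta(y)=y(1-\beta)$ with $|\alpha|<\beta$.*

*Proof.* Suppose $y/x\ne1/2$. The fractional part of $ny/x$ lies in $(0,\frac12)$ for $n=1$ or $n=-1$. By Dirichlet's theorem, it does so for arbitrarily large $n$. Then $\delta=x/n$ gives $\alpha=0<\beta$.

If $y/x=1/2$, take $\delta=x/(n-\frac14)$ with $n$ odd. Then $\alpha=-\delta/(4x)$ and $\beta=3\delta/(4x)$. □

### A.3 Propagation of Masks

**Lemma 6.** *If $\operatorname{supp}\mathbf u\in\mathcal I$, then every mask selected at a point sufficiently close to $\mathbf u$ contains $\operatorname{supp}\mathbf u$.*

*Proof.* Otherwise one mask $A\not\supseteq\operatorname{supp}\mathbf u$ is selected along a sequence tending to $\mathbf u$. Then $\mathbf u_A\in\mathbf S(\mathbf u)$ by (S3), contradicting (S2). □

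**Lemma 7.** *Let $\mathbf S$ be finely $c$-safe. Let $U\subseteq\mathbb R^J$ be a connected open set of vectors with support $J$. Let $\mathcal A,\mathcal B$ be disjoint families that together contain every mask selected in $U$. Suppose $F_B>cF_A$ on $U$ for all $A\in\mathcal A$ and $B\in\mathcal B$. Then*

$$Z=\{\mathbf w\in U:\text{some }B\in\mathcal B\text{ is selected at }\mathbf w\}$$

*is either empty or all of $U$.*

*Proof.* By (S3), the set $V=U\setminus Z$ is open. Since $U$ is connected, it suffices to show that any open ball $D\subseteq U$ that meets $V$ lies in $V$. The hyperplanes $w_i=\pm w_j$, $i\neq j$, cut $D$ into finitely many open convex cells, and $V$ meets one of them.

*Step 1: a cell that meets $V$ lies in $V$.* Otherwise, follow a segment in the cell from $V$ to its first point of $Z$. Choose $\mathbf a$ on the segment just before that point, and let $\mathbf w$ be a point of $Z$ nearest to $\mathbf a$. If $\mathbf a$ is close enough, then $\mathbf w$ lies in the cell, and the open ball centered at $\mathbf a$ with radius $\|\mathbf w-\mathbf a\|_2$ lies in $V$.

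Apply Lemma 4 with $\boldsymbol\nu=\mathbf a-\mathbf w$. The points $\mathbf q^n=\mathbf Q_{\delta_n}(\mathbf w)$ satisfy

$$\|\mathbf q^n-\mathbf a\|_2^2\le\|\mathbf w-\mathbf a\|_2^2-2\gamma\delta_n+|J|\delta_n^2/4,$$

so they eventually lie in $V$. Along a subsequence, the same $A\in\mathcal A$ is selected at each $\mathbf q^n$. Some $B\in\mathcal B$ is selected at $\mathbf w$, so

$$\mathcal E(\mathbf w-\mathbf q^n_B)\le c\,\mathcal E(\mathbf w-\mathbf q^n_A)\tag{1}$$

for large $n$. In the limit $F_B(\mathbf w)\le cF_A(\mathbf w)$, a contradiction.

*Step 2: all cells lie in $V$.* Suppose a cell lies in $V$ and shares a facet with another cell. The facet contains a rational point $\mathbf q$, at which some $A\in\mathcal A$ is selected by (S3).

We have $\mathbf Q_\delta(\mathbf q)=\mathbf q$ for arbitrarily small $\delta$. So every mask $B$ selected at $\mathbf q$ satisfies $F_B(\mathbf q)\le cF_A(\mathbf q)$, and hence $\mathbf q\in V$. The open set $V$ thus meets the neighboring cell, and contains it by Step 1. Any two cells are joined by a chain of such neighbors.

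*Step 3: $D\subseteq V$.* The cells are dense in $D$, so by (S3) some mask of $\mathcal A$ is selected at every point of $D$. If $B\in\mathcal B$ were selected at $\mathbf w\in D$, then (1) would hold for a fixed $A\in\mathcal A$ along a sequence $\delta_n\to0$. This gives the same contradiction as in Step 1. □

## B PROOF OF THEOREM 1

**(a)** For a grid $G$ and $a\ge0$, let $g(a)=a^p-\operatorname{dist}(a,G)^p$. The distance is 1-Lipschitz and at most $a$. Hence $g'\ge0$ almost everywhere, and $g$ is nondecreasing with $g(0)=0$. For every mask $B$,

$$\mathcal E(\mathbf w-\mathbf q_B)=\|\mathbf w\|_p^p-\sum_{i\in B}g(|w_i|).$$

In a matroid, (M1) shows that a mask selected by $\mathbf S_p$ at $\mathbf w$ minimizes this over all $B\in\mathcal I$. By (M1) the mask also keeps an entry of largest magnitude. So a max-scaled quantizer uses the same grid in both orders.

For a general pattern, let $A$ be selected at $\mathbf w$ and let $B\in\mathcal I$. Since $|w_i-q_i|\le|w_i|$,

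$$\mathcal E(\mathbf w-\mathbf q_A)\le F_A(\mathbf w)+\|\mathbf w-\mathbf q\|_p^p\le F_B(\mathbf w)+\|\mathbf w-\mathbf q\|_p^p\le2\,\mathcal E(\mathbf w-\mathbf q_B).$$

**(b)** Take $T,i,j,k$ from (M3), and let $\gamma$ be the least positive point of $G$. Give the entries in $T$ the value $\gamma$, or the value 1 in the max-scaled case. Set $w_i=x$ and $w_j=w_k=y$, where $0<y<\gamma/2<x$ and $x^p<2y^p$. Set all other entries to zero. Note that $x<\gamma$.

The mask $T+j+k$ has $F=x^p$. A mask omitting part of $T$ has $F\ge\gamma^p$, and $T+i$ has $F=2y^p$. So $\mathbf S_p$ selects only $T+j+k$, and the scale is unchanged. The error of $\mathbf S\to\mathbf Q$ is $x^p+2y^p$.

The vector $\mathbf q$ has the allowed support $T+i$, so the error of $\mathbf Q\to\mathbf S$ is $(\gamma-x)^p+2y^p$. As $y\to\gamma/2$ and $x\to2^{1/p}\gamma/2$, the ratio tends to

$$\frac4{2+(2-2^{1/p})^p}\ge\frac85,$$

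where we used $2-r\le1/r$ for $r>0$.

**(c)** Suppose $\mathbf S$ is 1.3-safe for all $\mathbf Q_\delta$ with $\delta\le\delta_0$. Take $T,i,j,k$ from (M3). Consider vectors with support $T+i+j+k$, and write $(w_i,w_j,w_k)=(x,y,z)$.

By Lemma 6, there is $\tau\in(0,1)$ such that every selected mask contains $T$ when $\|\mathbf w_T-\mathbf 1_T\|_\infty<\tau$ and $0<x,y,z<\tau$. Let $U$ be the part of this box where

$$1.3x^p<y^p+z^p\quad\text{and}\quad0.3x^p<\min(y^p,z^p).$$

These conditions bound $x$ by a positive continuous function of $(y,z)$, so $U$ is connected.

On $U$, each of the masks $T$, $T+i$, $T+j$ and $T+k$ has $F>1.3x^p=1.3F_{T+j+k}$. By Lemma 6, only $T+j+k$ is selected at some points of $U$ with $x$ near zero. By Lemma 7, only $T+j+k$ is selected throughout $U$.

Now take $\delta=1/n$ small, $\mathbf w_T=\mathbf 1_T$, $y=z=\delta/2$ and $x=r\delta/2$, where $r=(3/2)^{1/p}$. This point lies in $U$, and $\mathbf q$ has support $T+i$. The ratio of the two errors is

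$$\frac{2+3/2}{2+(2-r)^p}\ge\frac{7/2}{8/3}=\frac{21}{16}>1.3,$$

a contradiction. □

## C PROOF OF THEOREM 2

The implication $2\Rightarrow1$ is immediate.

### C.1 Sufficiency

Assume statement 3. Let $K_0$ be the set of indices lying in no circuit. By compatibility,

$$\mathcal E(\mathbf z)=\mathcal E(\mathbf z_{K_0})+\sum_Kh_K\|\mathbf z_K\|_2^2,\tag{$*$}$$

where $K$ ranges over the components outside $K_0$ and each $h_K>0$.

Magnitude pruning keeps an entry of largest magnitude, so both orders use the same grid. By (M2), it leaves the entries in $K_0$ unchanged and acts separately on each $K$. The first term of $(*)$ is therefore the same for both orders. Theorem 1(a), applied to $\mathbf w_K$ on this grid, compares each remaining term. This proves statement 2.

For the rest of this appendix, assume that $\mathbf S$ is finely safe.

### C.2 Two Competing Weights

Call $(T,i,j)$ a *conflict* if $T+i$ and $T+j$ are allowed but $T+i+j$ is not.

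**Lemma 8.** *For every conflict, $h_{ii}=h_{jj}$, and $h_{ti}=h_{tj}=0$ for all $t\in T$.*

*Proof.* Fix signs $\sigma_i,\sigma_j\in\{\pm1\}$. For vectors with support $T+i+j$, put

$$u=\sigma_i\sqrt{h_{ii}}\,w_i,\qquad v=\sigma_j\sqrt{h_{jj}}\,w_j,\qquad\rho=\frac{\sigma_i\sigma_jh_{ij}}{\sqrt{h_{ii}h_{jj}}}\in(-1,1).$$

We work in the box where $\|\mathbf w_T-\mathbf 1_T\|_\infty<\tau$ and $0<u,v<\tau$. For small $\tau$, Lemma 6 leaves three possible masks, with

$$F_{T+i}=v^2,\qquad F_{T+j}=u^2,\qquad F_T=u^2+v^2+2\rho uv.$$

Suppose $\mathbf w_T=\mathbf Q_\delta(\mathbf 1_T)$, and rounding sends $(u,v)$ to $(a,b)$. Then

$$\begin{aligned}\mathcal E(\mathbf w-\mathbf q_T)-\mathcal E(\mathbf w-\mathbf q_{T+i})&=a(2u+2\rho v-a),\\ \mathcal E(\mathbf w-\mathbf q_T)-\mathcal E(\mathbf w-\mathbf q_{T+j})&=b(2v+2\rho u-b).\end{aligned}\tag{2}$$

Steps 2 and 3 use this choice of $\mathbf w_T$. Every test vector below converges, as $\delta\to0$, to a point of the box. Hence $\delta\le\varepsilon(\mathbf w)$ eventually holds, by continuity of $\varepsilon$.

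*Step 1: the masks when $\rho\ge-1/2$.* On the convex region $u>v$, the mask $T+i$ has strictly the least $F$. By Lemma 6, it is the only mask selected at some points near $v=0$. By Lemma 7, it is the only mask selected on the region.

Symmetrically, only $T+j$ is selected on $v>u$. By (S3), both masks are selected wherever $u=v$.

*Step 2: $h_{ii}=h_{jj}$.* Choose the signs so that $\rho\ge0$. Suppose, without loss of generality, that $h_{ii}<h_{jj}$. Fix $u=v$, so that $|w_i|>|w_j|$.

Lemma 5 gives arbitrarily small $\delta$ with $a>b$ and $a+b<2u$. Then $T+i$ is selected at $\mathbf q$ and $T+j$ is selected at $\mathbf w$. By (2),

$$\mathcal E(\mathbf w-\mathbf q_{T+j})-\mathcal E(\mathbf w-\mathbf q_{T+i})=(a-b)\big(2(1+\rho)u-a-b\big)>0,$$

which contradicts safety. From now on, rescale $\mathbf H$ so that $h_{ii}=h_{jj}=1$.

*Step 3: both masks are selected on $u=v$ also when $\rho<-1/2$.* Let $r=-2\rho\in(1,2)$. On $u>rv$, the mask $T+i$ has strictly the least $F$, so it is selected as in Step 1. By (S3), it is also selected on $u=rv$.

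On $u>v$, the mask $T+j$ has strictly the largest $F$. By Lemmas 6 and 7, it is never selected there. On $U=\{v<u<rv\}$ we have $F_T<F_{T+i}$. So by Lemma 7, the mask $T+i$ is selected everywhere in $U$ or nowhere in $U$.

Suppose it is selected nowhere, so that $T$ is selected throughout $U$. Fix $u=rv$. Since $1/r\in(\frac12,1)$, Dirichlet's theorem gives arbitrarily large $n$ for which the fractional part of $n/r$ lies in $(\frac12,1)$.

With $\delta=u/n$ we get $a=u$ and $b>v$, so $b<a<rb$ for large $n$. Increase $\delta$ slightly, without changing the integers $a/\delta$ and $b/\delta$. Now $a>u$ and still $\mathbf q\in U$. Thus $T+i$ is selected at $\mathbf w$ and $T$ is selected at $\mathbf q$. But the first line of (2) equals $a(u-a)<0$, contradicting safety.

So $T+i$ is selected throughout $U$, and by (S3) on $u=v$. The same argument applies to $T+j$.

*Step 4: the off-diagonal entries.* Take any signs and any $t\in T$. Let $\mathbf q$ be the grid point with $\mathbf q_T=\mathbf Q_\delta(\mathbf 1_T)$ and $u=v=a=\mathbf Q_\delta(\tau/2)$. Let $\mathbf w=\mathbf q+\frac\delta4\mathbf 1_{\{t\}}$, which rounds to $\mathbf q$.

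Both $T+i$ and $T+j$ are selected at both points, so safety forces their errors to be equal:

$$\mathcal E\big(\tfrac\delta4\mathbf 1_{\{t\}}+a\sigma_j\mathbf 1_{\{j\}}\big)=\mathcal E\big(\tfrac\delta4\mathbf 1_{\{t\}}+a\sigma_i\mathbf 1_{\{i\}}\big).$$

Hence $\sigma_jh_{tj}=\sigma_ih_{ti}$ for all choices of signs, and both entries vanish. □

If $C$ is a circuit, then $(C-i-j,i,j)$ is a conflict for all distinct $i,j\in C$. Since $|C|\ge3$, Lemma 8 shows that **the submatrix of $\mathbf H$ on any circuit is a multiple of the identity.**

### C.3 The Pattern Is a Matroid

Suppose it is not, and take $T,i,j,k$ from (M3). Both $(T,i,j)$ and $(T,i,k)$ are conflicts, so we may rescale to $h_{ii}=h_{jj}=h_{kk}=1$. A circuit inside $T+i+j$ must contain both $i$ and $j$, so $h_{ij}=0$. Likewise $h_{ik}=0$.

Choose a sign $\sigma$ with $\rho=\sigma h_{jk}\ge0$. Write $(w_i,w_j,w_k)=(x,y,\sigma z)$ and $P=y^2+z^2+2\rho yz$. Work in a small box with $\mathbf w_T$ near $\mathbf 1_T$ and $0<x,y,z<\tau$. By Lemma 6, the possible masks and their errors are

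$$F_{T+i}=P,\quad F_{T+j+k}=x^2,\quad F_{T+j}=x^2+z^2,\quad F_{T+k}=x^2+y^2,\quad F_T=x^2+P.$$

The region $x^2>P$ is convex, and $T+i$ is strictly best there. The region $x^2<P$ is connected, and $T+j+k$ is strictly best there. Apply Lemma 6 near $y=z=0$ and near $x=0$, respectively, and then Lemma 7. Each region selects only its best mask.

Fix $y=z$ small and $x=\sqrt{2+2\rho}\,y>y$, so that $x^2=P$. Choose $\delta$ by Lemma 5 and put $\mathbf w_T=\mathbf Q_\delta(\mathbf 1_T)$. By (S3), the mask $T+j+k$ is selected at $\mathbf w$. Since $\alpha<\beta$, the point $\mathbf q$ lies in the region that selects $T+i$. But

$$\mathcal E(\mathbf w-\mathbf q_{T+j+k})=x^2(1+\beta^2)>x^2(1+\alpha^2)=\mathcal E(\mathbf w-\mathbf q_{T+i}).$$

For small $\delta$ this contradicts fine safety.

### C.4 The Hessian Is Compatible

Let $i$ lie in a circuit $C$, and let $l\ne i$. If $l$ is in the same component as $i$, they share a circuit. Then $h_{ll}=h_{ii}$ and $h_{il}=0$ by Section C.2.

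Otherwise, pick $j\in C-i$. By (M2), the triple $(C-i-j+l,\,i,\,j)$ is a conflict. Lemma 8 then gives $h_{il}=0$.

### C.5 The Sparsifier Is Magnitude Pruning

By $(*)$ and (M2), the masks minimizing $F$ are exactly those selected by $\mathbf S_2$. Fix $\mathbf w\ne\mathbf 0$ with support $J$, and let $A\subseteq J$ be a minimizer. Then $A$ is a maximal allowed subset of $J$.

For $0<\lambda<1$, put $\mathbf w^\lambda=\mathbf w_A+\lambda\mathbf w_{J\setminus A}$. Every other allowed $B\subseteq J$ satisfies $\|\mathbf w^\lambda_B\|_2<\|\mathbf w_A\|_2$. So this path lies in one connected component $U$ of the open set of vectors with support $J$ at which $A$ is the unique minimizer.

For small $\lambda$, only $A$ is selected at $\mathbf w^\lambda$, by Lemma 6 and maximality. By Lemma 7, only $A$ is selected on $U$. Letting $\lambda\to1$ and using (S3), we see that $A$ is selected at $\mathbf w$. Thus $\mathbf S_2(\mathbf w)\subseteq\mathbf S(\mathbf w)$ for every $\mathbf w$.

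Conversely, let $B$ be selected at $\mathbf w$. By the inclusion just proved, $\mathbf Q\to\mathbf S$ may use a mask minimizing $F$ at $\mathbf Q_\delta(\mathbf w)$. As $\delta\to0$, its error tends to $\min_AF_A(\mathbf w)$. Safety gives $F_B(\mathbf w)\le\min_AF_A(\mathbf w)$. Hence $\mathbf S=\mathbf S_2$, which completes the proof of $1\Rightarrow3$. □

## D PROOF OF THEOREM 3

**(a)** Rescale $\mathbf H$ so that $\|\mathbf z\|_2^2\le\mathcal E(\mathbf z)\le\kappa\|\mathbf z\|_2^2$, and apply Theorem 1(a) with $p=2$.

**(b)** Take a circuit $T+i+j$ with distinct $i,j\notin T$, and let $\ell=\sqrt{|T|}\ge1$. Write $(s,x,y)$ for the vector $s\mathbf 1_T+x\mathbf 1_{\{i\}}+y\mathbf 1_{\{j\}}$. Define

$$\mathbf n=\Big(\frac1\ell,\frac\sigma3,-\frac\sigma3\Big),\qquad\mathbf H=\mathbb I+(\kappa-1)\frac{\mathbf n\mathbf n^{\mathsf T}}{\|\mathbf n\|_2^2},$$

with $\sigma=1$. Exchanging the names of $i$ and $j$ only changes $\sigma$ to $-1$. Since $\|\mathbf n\|_2^2=11/9$, a vector $\mathbf z=(s,x,y)$ satisfies

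$$\mathcal E(\mathbf z)\ge\tfrac9{11}\kappa(\mathbf n\cdot\mathbf z)^2,\qquad\text{and}\qquad\mathcal E(\mathbf z)=\tfrac19(x-y)^2+x^2+y^2\ \text{ if }\mathbf n\cdot\mathbf z=0.\tag{3}$$

Let $\mathbf S$ be any sparsifier, and let $\delta=1/m$ for a large integer $m$. By Lemma 6, all masks selected below contain $T$.

Let $B$ be selected at $\mathbf q=(1,\delta,\delta)$. It cannot contain both $i$ and $j$, so name them so that $j\notin B$. Put $\mathbf w=(1+\xi,\,2\delta/3,\,\delta)$, where $\xi$ is chosen so that $\mathbf n\cdot(\mathbf w-\mathbf q_B)=0$.

The last two coordinates of $\mathbf w-\mathbf q_B$ are $(-\delta/3,\delta)$ or $(2\delta/3,\delta)$. Hence $|\xi|\le4\delta/9$ and $\mathbf Q_\delta(\mathbf w)=\mathbf q$. By (3), $\mathcal E(\mathbf w-\mathbf q_B)\le3\delta^2/2$. Now let $A$ be selected at $\mathbf w$.

*Case 1: $j\in A$.* Then $A=T+j$, and

$$|\mathbf n\cdot(\mathbf w-\mathbf q_A)|=|\mathbf n\cdot(\mathbf q_B-\mathbf q_A)|\ge\delta/3.$$

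By (3), the error of $\mathbf S\to\mathbf Q$ on the grid $\delta\mathbb Z$ is at least $\kappa\delta^2/11$.

*Case 2: $j\notin A$.* We use a different grid. Put

$$k=\lfloor5m/7\rfloor,\qquad\delta'=\frac{\ell(1+\xi)-\sigma\delta/9}{\ell k-\sigma/3},\qquad\mathbf q'=(k\delta',0,\delta').$$

This choice makes $\mathbf n\cdot(\mathbf w-\mathbf q')=0$. As $m\to\infty$ we have $\delta'/\delta\to7/5$, so we may assume $4\delta/3<\delta'<3\delta/2$. Moreover,

$$|1+\xi-k\delta'|=\frac{\delta'-\delta/3}{3\ell}<\frac{\delta'}2,$$

and therefore $\mathbf Q_{\delta'}(\mathbf w)=\mathbf q'$.

The support of $\mathbf q'$ is allowed, so $\mathbf Q\to\mathbf S$ returns $\mathbf q'$. By (3), its error is at most $3\delta^2/2$. The order $\mathbf S\to\mathbf Q$ returns $(k\delta',0,0)$, whose error vector $\mathbf z$ has $|\mathbf n\cdot\mathbf z|=\delta'/3$. Its error is again at least $\kappa\delta^2/11$.

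In both cases the ratio of the two errors is at least $2\kappa/33>\kappa/17$, and the step size tends to zero as $m\to\infty$. □
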